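# The effect of the choice of parameter values on the size of a ReLU network's hypothesis space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a ReLU network with $W$ parameters, $N$ hidden neurons, and input and hidden layers of width at least two produces $\Omega(V^{W-N})$ different functions, whichever symmetric set of $V$ values its parameters come from. This minimum is attained precisely by approximate geometric progressions, whereas arithmetic progressions attain the maximum order $V^W$.

## 1 Introduction

A network whose $W$ parameters come from a set $\mathcal V$ of $V$ numbers has $V^W$ states. Szymanski, McCane and Albert (2018) showed that, for a fixed architecture and growing $V$, these states give $O(V^W/\prod_l U_l!)$ functions, where $U_l$ is the width of hidden layer $l$. Their experiments with ReLU found far fewer, and they observed that the gap depends on $\mathcal V$. How large can it be? There are two reasons to ask:

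- $\mathcal V$ is a design choice, and integer, floating-point and power-of-two formats of equal length need not give equally many functions;
- their conclusion that depth gives a richer hypothesis space than breadth rests on an upper bound and small experiments, and testing it requires lower bounds.

The closest earlier work concerns the recovery of real parameters from the function. Phuong and Lampert (2020) and Grigsby et al. (2023) constructed identifiable states under restrictions on the widths. Grillo and Montúfar (2026) found an open set of them whenever all widths are at least two, so the space of functions has dimension $W-N$, where $N=\sum_lU_l$. Gegenfurtner et al. (2026) estimated the volume of the identifiable states in certain networks with two hidden layers. Deng et al. (2026) bounded covering numbers from below using a grid around one well-chosen state. For fixed-point parameters, Ou and Bölcskei (2024) determined the logarithm of the covering number up to a constant factor.

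These results do not give a bound for arbitrary $\mathcal V$. Its elements might all have nearly the same magnitude, or magnitudes that are extremely far apart, and then a given open set need not contain a single available state.

In this paper we prove that every symmetric $\mathcal V$ gives at least $cV^{W-N}$ functions, with $c>0$ depending only on the architecture. We characterise the sets for which this is sharp, and we find the exact order of the count for integer and floating-point formats. The main step is a construction of recoverable states that works inside every large symmetric set of reals.

We also give two architectures with the same number of parameters for which the shallower is richer by an unbounded factor.

## 2 ReLU network as a finite hypothesis space

The network has $n=U_0$ inputs and hidden layers of widths $U_1,\dots,U_L$. For $\mathbf x\in\mathbb R^n$ put $\mathbf y^{[0]}=\mathbf x$ and $\bar{\mathbf y}^{[l]}=(1,\mathbf y^{[l]})$, and let

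$$
z^{[l]}_j=\mathbf w^{[l]}_j\cdot\bar{\mathbf y}^{[l-1]},\qquad y^{[l]}_j=\max(z^{[l]}_j,0),\qquad h(\mathbf x)=\sum_{j=1}^{U_L}v_jy^{[L]}_j .
$$

The vector $\mathbf w^{[l]}_j=(w^{[l]}_{j0},w^{[l]}_{j1},\dots)$, which begins with the bias, is the *row* of the neuron. A neuron or row is *active* at $\mathbf x$ if its $z$ is positive there, and *vanishes* at $\mathbf x$ if its $z$ is zero. We omit the output bias, to match the parameter count of Szymanski et al. (2018):

$$
W=\sum_{l=1}^L(U_{l-1}+1)U_l+U_L .
$$

A *state* is a choice of all the parameters. We write $\mathcal H$, or $\mathcal H_{n-U_1-\dots-U_L}$, for the set of functions on $\mathbb R^n$ given by states in $\mathcal V^W$. Only the parameters are quantised; the arithmetic is exact.

We assume that $V\ge2$ and that $\mathcal V$ is *symmetric*, meaning $\mathcal V=-\mathcal V$. Some condition on signs is needed, since negative parameters alone give only the zero function when $L\ge2$. Let $A$ be the set of positive elements of $\mathcal V$, and put

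$$
K_+=\frac{|A+A|}{|A|},\qquad K_\times=\frac{|AA|}{|A|},
$$

where $A+A$ and $AA$ are the sets of pairwise sums and products. All constants, including implied ones, depend only on the architecture. The positive constant $c$ may change between occurrences.

## 3 Scaling classes

Multiplying the row of a neuron by $t>0$ and dividing its outgoing weights by $t$ preserves $h$ (see, for example, Neyshabur et al., 2015). More generally, choose $t_u>0$ for every hidden neuron $u$, and put $t_u=1$ at the inputs, the output and the constant that feeds the biases. Multiplying the parameter on each connection $u\to u'$ by $t_{u'}/t_u$ preserves $h$. States related in this way form a *scaling class*.

A rescaled state need not lie in $\mathcal V^W$. How often it does depends on the multiplicative structure of $A$. For a geometric progression each neuron has about $V$ available rescalings, which suggests a loss of $V^N$.

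There are other losses too. A neuron may be always active, never active, or hidden by later layers. Our main theorem says that no symmetric choice of values can use these to push the exponent below $W-N$.

**Theorem 1 (Number of Functions).** *Fix an architecture with $n,U_1,\dots,U_L\ge2$. There is $c>0$ such that every finite symmetric $\mathcal V$ with $V\ge 2$ satisfies*

$$
c\,K_\times^{U_L}\,V^{W-N}\;\le\;|\mathcal H|\;\le\;3^WK_\times^{3W}\,V^{W-N}\tag{1}
$$

*and*

$$
|\mathcal H|\;\ge\;c\,V^W/K_+^{2N}.\tag{2}
$$

The proof is in Appendix A. Since $K_\times\ge1$, we always have $|\mathcal H|\ge cV^{W-N}$. A family of sets has $|\mathcal H|=O(V^{W-N})$ if and only if $K_\times$ is bounded. By Freiman's theorem (see Tao and Vu, 2006), these are the sets that fill a positive proportion of a generalised geometric progression of bounded rank.

At the other extreme, an arithmetic progression has $K_+<2$. So (2) shows that the exponent $W$ of Szymanski et al. (2018) is attained whenever $A$ is an arithmetic progression, whatever its position and step.

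The construction behind Theorem 1 also applies to random real parameters. Call a state *locally identifiable* if it has a neighbourhood in which only its rescalings give the same function.

**Theorem 2 (Distribution-Free Identifiability).** *For every architecture in Theorem 1 there are $c>0$ and an open set of locally identifiable states with the following property. If the parameters are drawn independently from any one symmetric distribution without atoms, then the set has probability at least $c$.*

The proof is in Appendix B. The identifiability here is local, whereas that of Grillo and Montúfar (2026) is global. What is new is that $c$ does not depend on the distribution.

### 3.1 Evaluation for number formats

Floating-point numbers lie between the two kinds of progression.

**Theorem 3 (Floating Point).** *Fix an architecture as in Theorem 1. Let $E,F\ge1$ be integers, and let $A$ be any positive multiple of*
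$$\{2^ei:\ e,i\in\mathbb Z,\ 0\le e<E,\ F\le i<2F\}.$$
*Then $|\mathcal H|=\Theta(V^W/E^N)$, uniformly in $E$ and $F$.*

The proof is in Appendix C. In bits, $\log_2|\mathcal H|=W\log_2V-N\log_2E+O(1)$, so each hidden neuron wastes the exponent field of one parameter. Taking $E$ of order $V^\alpha$, for $0\le\alpha\le1$, shows that every exponent between $W-N$ and $W$ occurs.

**Table 1.** Two architectures with $W=20$ parameters.

| Architecture | $N$ | $V^W/\prod_lU_l!$ | Integers | Floating point | Powers of two |
|---|---|---|---|---|---|
| $\mathcal H_{2-5}$ | 5 | $V^{20}/120$ | $\Theta(V^{20})$ | $\Theta(V^{20}/E^5)$ | $\Theta(V^{15})$ |
| $\mathcal H_{2-2-2-2}$ | 6 | $V^{20}/8$ | $\Theta(V^{20})$ | $\Theta(V^{20}/E^6)$ | $\Theta(V^{14})$ |

In Table 1 the permutation count favours the deep network by a factor of 15. With powers of two, the shallow network is in fact richer by a factor of order $V$.

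### 3.2 Evaluation for layers of width one

Neither the condition on $n$ nor the condition on the hidden widths can be dropped from Theorem 1.

**Proposition 4 (Width One).** *For every $U$ there are arbitrarily large symmetric sets $\mathcal V$, with $A$ an arithmetic progression, such that*
$$|\mathcal H_{1-U-U}|=O(V^{24U+6})\quad\text{and}\quad|\mathcal H_{n-1-U-U}|=O(V^{n+24U+7}).$$

For these architectures $W-N$ equals $U^2+2U$ and $n+U^2+2U$ respectively. Both lower bounds of Theorem 1 therefore fail once $U\ge23$. The proof is in Appendix D.

## 4 Discussion

For ReLU networks with all widths at least two, a symmetric choice of parameter values can reduce the hypothesis space from order $V^W$ to order $V^{W-N}$, and no further. For floating-point formats with a large exponent range, architectures with equal $W$ are ranked by their number of hidden neurons, with fewer being better.

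Our constants are very small, so the results describe a fixed architecture as $V$ grows. They do not cover large networks with a few bits per parameter. We do not know whether $|\mathcal H|$ is, for every symmetric $\mathcal V$, within a constant factor of the number of scaling classes that meet $\mathcal V^W$.

## Appendix A. Proof of Theorem 1

Write $M=|A|$, so that $2M\le V\le3M$. We first define states that the function determines up to scaling and a bounded ambiguity. We then show that a positive proportion of states are of this kind, whatever $A$ is. Finally we count their scaling classes.

Recovering a row from inputs at which it vanishes is an idea of Rolnick and Kording (2020) and Carlini et al. (2020). We use the following version.

**Definition 5 (Readable state).** Fix the layers before $l$. A *probe* for a row in layer $l$ is an input at which no neuron of an earlier layer vanishes, and at which the row vanishes with non-zero gradient. A *full set* consists of $U_{l-1}$ probes whose vectors $\bar{\mathbf y}^{[l-1]}$ are linearly independent.

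A state with no zero parameter is *readable* if every hidden neuron $u$ has a full set of probes $\mathbf x$, each satisfying:

1. no other neuron vanishes at $\mathbf x$;
2. $\gamma\ne0$, where $\gamma$ is the sum, over all paths from $u$ to the output through neurons active at $\mathbf x$, of the product of the weights on the path.

**Lemma 6.** *The readable states that give any one function lie in at most $2^W8^{NW}$ scaling classes.*

*Proof.* Fix $h$. A *piece* of $h$ is an affine function that agrees with $h$ on a non-empty open set. Each piece arises from an activation pattern, so there are at most $2^N$ pieces. Number them.

Take a readable state giving $h$, and a probe $\mathbf x$, as in Definition 5, of a neuron with row $\mathbf w$ in layer $l$. Near $\mathbf x$ all other neurons keep their signs. Thus $\bar{\mathbf y}^{[l-1]}$ agrees there with an affine map $Y$, and
$$h=f+\gamma\max(\mathbf w\cdot Y,0)$$
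with $f$ affine. Since $\mathbf w\cdot Y$ takes both signs near $\mathbf x$, both $f$ and $f+\gamma\,\mathbf w\cdot Y$ are pieces.

Label the state by the signs of its parameters and, for each probe, by the set of active neurons and the numbers of these two pieces. There are at most $W$ probes, so there are at most $2^W8^{NW}$ labels. Rescaling preserves the probes and the label.

Let $\theta,\theta'$ give $h$ and have the same label. Suppose inductively that they agree before layer $l$. Corresponding probes in layer $l$ then have the same map $Y$, so

$$
\gamma\,\mathbf w\cdot Y=\gamma'\,\mathbf w'\cdot Y \tag{3}
$$

as affine functions. Evaluating at the probe $\mathbf x$ of $\theta$ gives $\mathbf w'\cdot\bar{\mathbf y}^{[l-1]}(\mathbf x)=0$. Hence $\mathbf w$ and $\mathbf w'$ are orthogonal to the same $U_{l-1}$ independent vectors in $\mathbb R^{U_{l-1}+1}$. They are proportional, with a positive factor because their signs agree. We can therefore rescale $\theta'$ so that layer $l$ agrees too.

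Once all hidden layers agree, (3) in the last layer reads $(v_j-v_j')\,\mathbf w\cdot Y=0$, so $v_j=v_j'$. ∎

We build readable states one layer at a time, keeping track of one region of inputs as in Grigsby et al. (2023). Our construction constrains only the signs and three columns of magnitudes in each layer. In particular, it does not constrain the relative sizes of different layers.

**Definition 7 (Chart, standard row, fan).** Let $Q=(0,\infty)^2$. A *chart* for layer $l$ is an affine map $\phi:\mathbb R^2\to\mathbb R^n$ such that, for all $(p,q)\in Q$, no neuron in layers $1,\dots,l$ vanishes at $\phi(p,q)$ and
$$\mathbf y^{[l]}(\phi(p,q))=(p,q,0,\dots,0).$$
Layer 0 has a chart because $n\ge2$.

A row is *standard* if it has the form
$$\pm(b,-a_1,a_2,-a_3,-a_4,\dots),\qquad b,a_i>0 .$$
The leading sign is its *orientation*, and its *line* is $\lambda(q)=(b+a_2q)/a_1$.

A layer of $U\ge2$ standard rows with lines $\lambda_1,\dots,\lambda_U$ is a *fan* if there is $\eta\in\{-1,1\}$ such that, with $g_j(p,q)=\eta(\lambda_j(q)-p)$:

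- **(F1)** $g_j-g_{j+1}=\alpha_j(q-q_j)$ for $j<U$, where $\alpha_j>0$ and $q_1>\dots>q_{U-1}>0$;
- **(F2)** row 2 has orientation $-\eta$ and every other row has orientation $\eta$.

**Lemma 8.** *Suppose that layer $l-1$ has a chart and layer $l$ is a fan. Then layer $l$ has a chart. Moreover, there is a set $X$ of at most $U_l^2$ inputs such that every standard row for layer $l+1$ that vanishes nowhere on $X$ has a full set of probes.*

*Proof.* Use the given chart $\phi$ to regard the neurons as functions on $Q$. Let $a_{j1}$ denote the entry $a_1$ of row $j$ in layer $l$. In that layer, $z_j=a_{j1}g_j$ for $j\ne2$ and $z_2=-a_{21}g_2$.

Consider the wedge $D=\{g_1>0>g_2\}\subset\mathbb R^2$. On $D$ we have $q>q_1>0$, and $p$ lies between the positive numbers $\lambda_1(q)$ and $\lambda_2(q)$. Hence $D\subset Q$. By (F1), $0>g_2>g_3>\cdots$ on $D$, so $z_1,z_2>0$ and all other $z_j<0$ there. The map $\psi=(a_{11}g_1,-a_{21}g_2)$ is an affine bijection of the plane taking $D$ onto $Q$. Therefore $\phi'=\phi\circ\psi^{-1}$ is a chart for layer $l$.

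For $j<k$ we have $g_j-g_k=\sum_{i=j}^{k-1}\alpha_i(q-q_i)$. So the lines $g_j=0$ and $g_k=0$ meet in a single point $P_{jk}$, which lies in $Q$. Let $X$ consist of the inputs $\phi(P_{jk})$.

Take a standard row that vanishes nowhere on $X$. Its orientation does not affect its probes, so write its value as
$$z=b-a_1y_1+a_2y_2-\sum_{k\ge3}a_ky_k .$$
If $\lambda$ is its line, then $\phi'(\lambda(1),1)$ and $\phi'(\lambda(2),2)$ are probes. Their vectors $\bar{\mathbf y}^{[l]}$ are independent and have $y_k=0$ for all $k\ge3$. It suffices to find, for each $3\le k\le U_l$, a probe with $y_k>0$ and $y_j=0$ for all $j>k$. The resulting vectors are then independent by their triangular form.

Start at $P_{k-1,k}$ and move along $g_k=0$ with $q$ increasing. At the start $q=q_{k-1}$, so (F1) gives $g_j\le0$ for every $j$. Only $y_2$ can be non-zero there, and so $z\ge b>0$. As $q\to\infty$, both $g_1$ and $g_2$ tend to $+\infty$. Then $y_1\to\infty$ and eventually $y_2=0$, so $z$ becomes negative. We obtain a compact segment in $Q$ with opposite signs of $z$ at its ends. Since $q\ge q_{k-1}$ on it, we have $g_j<0$ there for all $j>k$.

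Translate this segment in the $p$ direction onto the line $g_k=\delta$. For small $\delta>0$ it keeps all these properties, so it contains a zero $P$ of $z$. For $j<k$, the line $g_k=\delta$ meets $g_j=0$ in a single point. This point tends to $P_{jk}$ as $\delta\to0$, and $z(P_{jk})\ne0$. Thus, for small $\delta$, no $g_j$ vanishes at $P$.

Finally, vary $p$ from $P$ in the direction that increases all the $g_j$. No term of $z$ increases, and $-a_ky_k$ strictly decreases. So the gradient is non-zero and $\phi(P)$ is the required probe. ∎

To find fans inside an arbitrary set of values we use the theorem on cups and caps.

**Lemma 9 (Erdős and Szekeres, 1935).** *Take more than $\binom{2U-4}{U-2}$ points in the plane, with distinct first coordinates and no three collinear. Some $U$ of them, read from left to right, are joined by consecutive chords whose slopes are strictly increasing or strictly decreasing.*

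Call a family of lines *crossing* if any two have different slopes and meet at a positive value of $q$.

**Lemma 10.**

*(a) Any $m(2m+1)$ distinct positive reals contain $3m$ distinct numbers $a_{j1},a_{j2},b_j$, for $1\le j\le m$, such that the lines $(b_j+a_{j2}q)/a_{j1}$ are crossing.*

*(b) From $4^U$ crossing lines, no three concurrent, one can choose and order $U$ that satisfy (F1) for some $\eta$.*

*Proof.* (a) Sort the numbers and cut them into $2m+1$ consecutive blocks of size $m$. Let $\rho$ be the least ratio of the largest to the smallest element within a block. Take the $a_{j1}$ from a block attaining $\rho$. Any two of the smallest elements of the other $2m$ blocks differ by a factor greater than $\rho$. Use these as $b_1>\dots>b_m$ and $a_{12}<\dots<a_{m2}$. The intercepts $b_j/a_{j1}$ then strictly decrease while the slopes $a_{j2}/a_{j1}$ strictly increase, so the lines are crossing.

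(b) Apply Lemma 9 to the points (slope, intercept). Two lines meet where $q$ is minus the slope of the corresponding chord. We obtain $U$ lines which, in order of slope, have strictly monotone consecutive meeting points. Reverse the order if necessary so that these decrease. Choose $\eta$ so that the slopes of $\eta\lambda_j$ decrease. ∎

Let $R\subseteq A\times A$ be either all of $A\times A$, or a set containing exactly one pair for each product in $AA$. Let $\Omega$ be the set of states in $A^W$ with $(w^{[L]}_{j1},v_j)\in R$ for every $j$. Let $G\subseteq\Omega$ consist of those that can be made readable by changing the signs of some parameters.

**Lemma 11.** *There are $c>0$ and $M_0$ such that, for either kind of $R$, $|G|\ge c|\Omega|$ whenever $M\ge M_0$.*

*Proof.* Choose an element of $\Omega$ uniformly. Reveal it layer by layer, revealing each output weight with its neuron. The layers are independent, and the neurons in a layer are independent and identically distributed. Every parameter outside the pairs $(w^{[L]}_{j1},v_j)$ is uniform on $A$ and independent of all the others. An event *pins* such a parameter if, given the others, it allows at most one value. An event that pins a parameter has probability at most $1/M$.

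Give every row the standard signs, with its orientation still to be chosen, and leave the output weights positive. Whenever a row has a full set of probes, select one by a fixed rule that depends only on the earlier layers and the magnitudes in that row.

Suppose that the layers before $l$ have been made into fans. Let $X_l$ consist of the probes selected in those layers, together with the set $X$ that Lemma 8 provides for layer $l-1$. For $l=1$ take $X_1=\emptyset$. Then $|X_l|\le W+W^2$. Say that layer $l$ *succeeds* if its rows can be oriented so that:

- (i) the layer is a fan, if $l<L$;
- (ii) at each point of $X_l$, none of its neurons vanishes and at least one is active;
- (iii) none of its neurons vanishes at a probe selected for another neuron of the layer.

If it succeeds, fix such orientations and continue. Every row of the layer then has a full set of probes. For $l>1$ this follows from (ii) and Lemma 8. For $l=1$, take $n$ affinely independent points on the row's hyperplane.

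*Each layer succeeds with probability bounded below, given any successful earlier layers.* Draw $m=2^{W+W^2}4^{U_l}$ independent candidates from the distribution of one neuron of the layer.

If $l<L$, their lines are crossing with probability at least $\frac12(m(2m+1))^{-3m}$ for large $M$. To see this, draw $m(2m+1)$ independent uniform elements of $A$. They are distinct with probability at least $1/2$. In that case, by Lemma 10(a), some injective assignment of the draws to the $3m$ roles gives crossing lines. There are at most $(m(2m+1))^{3m}$ assignments, and each fixed assignment produces $3m$ independent uniform elements. The union bound gives the claim. If $l=L$, we do not require crossing.

The event that three given lines with different slopes are concurrent pins a bias. So does the event that a given candidate vanishes at a given point of $X_l$. Excluding all these events costs probability $O(1/M)$.

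Orient all candidates positively for the moment. By the pigeonhole principle, some $4^{U_l}$ of them have the same pattern of signs on $X_l$. If $l<L$, choose and order $U_l$ of these by Lemma 10(b). If $l=L$, choose any $U_L$ of them and put $\eta=1$. In both cases orient the chosen rows by (F2). Rows 1 and 2 now have opposite signs at every point of $X_l$, so one of them is active there. Thus (i) and (ii) hold.

There are at most $m^{U_l}$ ordered choices of $U_l$ distinct candidates, and each fixed choice has the distribution of layer $l$. By the union bound again, layer $l$ itself can be oriented to satisfy (i) and (ii) with probability bounded below by a positive constant.

The probes of a row do not depend on the other rows of its layer. For each pair of rows and each probe, a failure of (iii) therefore pins a bias. So (iii) fails with probability $O(1/M)$, which proves the assertion.

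It follows that all $L$ layers succeed with probability bounded below. Every selected probe then satisfies condition 1 of Definition 5, and every later layer has an active neuron at that probe.

*Condition 2 of Definition 5 fails with probability $O(1/M)$.* For a neuron in layer $L$, $\gamma=v_j\ne0$. Otherwise fix a neuron $u$ in a layer $l<L$, signs for all parameters, and a non-empty set of neurons in each later layer. There are boundedly many such choices. It is therefore enough to show, for each choice and without conditioning on success, that the path sum $\gamma$ through these sets is zero with probability $O(1/M)$.

Let $\xi^{[l]}$ be the unit vector at $u$. For $k>l$, let $\xi^{[k]}_j=\sum_{i\ge1}w^{[k]}_{ji}\xi^{[k-1]}_i$ if $j$ is in the chosen set, and let it be zero otherwise. For $k<L$, if $\xi^{[k-1]}\ne0$, then the event $\xi^{[k]}=0$ pins a weight. So $\xi^{[L-1]}\ne0$ except with probability $O(1/M)$. Now
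$$\gamma=\sum_{j\text{ chosen}}\ \sum_{i\ge1}v_jw^{[L]}_{ji}\xi^{[L-1]}_i .$$
If $\xi^{[L-1]}_i\ne0$ for some $i\ge2$, then $\gamma=0$ pins a weight $w^{[L]}_{ji}$. Otherwise it determines one product $v_jw^{[L]}_{j1}$ in terms of the other neurons. For either kind of $R$, this product takes any given value with probability at most $1/M$. ∎

We now count scaling classes. For $s>0$ put
$$r_A(s)=|\{a\in A:sa\in A\}|,\qquad \kappa(A)=M^{-3}\sum_s r_A(s)^3 .$$

**Lemma 12.**

*(a) $|\mathcal H|\ge cK_\times^{U_L}M^{W-N}$.*

*(b) $|\mathcal H|\ge cM^W/\kappa(A)^N$.*

*(c) $|\mathcal H|\le3^W|ATT^{-1}|^W/|T|^N$ for every finite $T\subset(0,\infty)$ containing $1$.*

*Proof.* For $M<M_0$, parts (a) and (b) hold for small $c$, since $|\mathcal H|\ge1$, $K_\times\le M$ and $\kappa(A)\ge1$. So assume $M\ge M_0$ in these two parts.

Choose one element of $G$ from each scaling class that meets $G$, and change its signs to make it readable. The resulting states lie in $\mathcal V^W$ and belong to different scaling classes. By Lemma 6, $|\mathcal H|$ is at least a constant times the number of classes meeting $G$.

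(a) Let $R$ have one pair for each product, so that $|\Omega|=M^{W-U_L}K_\times^{U_L}$. Within a given class, an element of $\Omega$ is determined by its biases in the layers before $L$. Indeed, these biases fix the scaling factors in those layers, and hence the products $v_jw^{[L]}_{j1}$. The products fix the $v_j$ by the choice of $R$, and the $v_j$ fix the remaining scaling factors. Each class therefore has at most $M^{N-U_L}$ elements in $\Omega$. Lemma 11 gives (a).

(b) Let $R=A\times A$. The number of ordered pairs in $A^W$ that lie in a common class is
$$\sum_{t\in(0,\infty)^N}\ \prod_{u\to u'}r_A(t_{u'}/t_u),$$
where the product runs over all $W$ parameters and only finitely many terms are non-zero. Bound each factor belonging to an output weight by $M$. Then sum over the scaling factors one neuron at a time, from the last layer to the first. A neuron has $d=U_{l-1}+1\ge3$ incoming parameters, with sources $u_1,\dots,u_d$. By Hölder's inequality it contributes
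$$\sum_s\prod_{i=1}^d r_A(s/t_{u_i})\le\sum_s r_A(s)^d\le M^d\kappa(A).$$
So there are at most $M^W\kappa(A)^N$ pairs. By the Cauchy–Schwarz inequality, at least $|G|^2/(M^W\kappa(A)^N)$ classes meet $G$. Lemma 11 gives (b).

(c) Let $S$ be the number of classes that meet $A^W$. Every state in $\mathcal V^W$ is the entrywise product of a pattern in $\{-1,0,1\}^W$ and an element of $A^W$. For a fixed pattern, the function depends only on the class of that element. Hence $|\mathcal H|\le3^WS$.

Take one representative in $A^W$ of each class and apply every scaling in $T^N$. The results lie in $(ATT^{-1})^W$. They are all different, since within a class the biases determine the scaling. Thus $S|T|^N\le|ATT^{-1}|^W$. ∎

Two facts from additive combinatorics finish the proof.

**Lemma 13 (Plünnecke–Ruzsa; see Tao and Vu, 2006, Chapter 6).** *If $A$ is a finite subset of an abelian group, written multiplicatively, and $|AA|\le K|A|$, then $|AAA^{-1}|\le K^3|A|$.*

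**Lemma 14 (after Solymosi, 2009).** *Every finite non-empty $A\subset(0,\infty)$ satisfies $\kappa(A)\le6K_+^2$.*

*Proof.* The argument is Solymosi's. For $0<\tau\le M$, let $m(\tau)$ be the number of $s$ with $r_A(s)\ge\tau$. Each such $s$ is the slope of a ray from the origin containing at least $\tau$ points of $A\times A$. Adding points from two consecutive rays gives at least $\tau^2$ different points of $(A+A)\times(A+A)$, all strictly between those rays. Hence $(m(\tau)-1)\tau^2\le|A+A|^2$, and so $m(\tau)\tau^2\le2|A+A|^2$. Therefore
$$\sum_s r_A(s)^3=\int_0^M3\tau^2m(\tau)\,d\tau\le6M|A+A|^2 .\qquad∎$$

The lower bound in (1) is Lemma 12(a). The upper bound follows from Lemma 13 and Lemma 12(c), with $T=a^{-1}A$ for any $a\in A$. Inequality (2) follows from Lemmas 12(b) and 14. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We use the set of readable states. It is open: a neuron changes sign at each of its probes, so after a small change of parameters it still has a zero nearby, and all the other requirements are open conditions.

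Let $\theta$ be readable. By Lemma 6, the readable states with the same function lie in finitely many scaling classes. Each class is closed in $(\mathbb R\setminus\{0\})^W$, because taking logarithms of magnitudes turns it into an affine subspace. Removing those classes, other than that of $\theta$, from the readable set leaves a neighbourhood of $\theta$. So $\theta$ is locally identifiable.

Now draw $M\ge M_0$ independent samples from the distribution, and let $A$ be the set of their magnitudes. Almost surely these are positive and distinct. Choose $W$ sample indices independently and uniformly. By Lemma 11 with $R=A\times A$, with probability at least $c-W^2/M$ the indices are distinct and the corresponding magnitudes can be signed to give a readable state.

Conditional on distinct indices, these magnitudes have the law of $W$ independent magnitudes. Letting $M\to\infty$ shows that $W$ independent magnitudes admit suitable signs with probability at least $c$. By symmetry, the actual signs are uniform and independent of the magnitudes. The state is therefore readable with probability at least $2^{-W}c$. ∎

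## Appendix C. Proof of Theorem 3

The bounds in Lemma 12 do not change when $A$ is multiplied by a positive number, so take that number to be 1. We have $M=EF$.

For the upper bound, take $T=\{2^e:0\le e<E\}$. Then $|ATT^{-1}|\le3M$, and Lemma 12(c) gives $|\mathcal H|\le9^WM^W/E^N$.

For the lower bound, let $I=\{F,\dots,2F-1\}$. Since $|I+I|<2F$, Lemma 14 gives $\sum_sr_I(s)^3\le24F^3$. Grouping pairs of elements of $A$ by the difference of their exponents gives
$$r_A(s)\le E\sum_{|k|<E}r_I(2^ks).$$
The function $r_I$ is supported in $(1/2,2)$, so at most two terms are non-zero. Using $(x+y)^3\le4(x^3+y^3)$, we obtain
$$\sum_sr_A(s)^3\le4E^3\cdot2E\cdot24F^3=192\,EM^3 .$$
Thus $\kappa(A)\le192E$, and Lemma 12(b) gives $|\mathcal H|\ge cV^W/E^N$. ∎

## Appendix D. Proof of Proposition 4

Put $\varepsilon=1/(100U)$, $B=100UM$ and $A=\{1+i/B:0\le i<M\}$, and let $\mathcal V=A\cup(-A)$. All magnitudes lie in $[1,1+\varepsilon]$.

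Consider $\mathcal H_{1-U-U}$. The breakpoints of the first layer lie in the two intervals $|x-1|\le\varepsilon$ and $|x+1|\le\varepsilon$. On these intervals each first-layer output is within $4\varepsilon$ of $0$ or $2$. After multiplication by a weight, it is within $7\varepsilon$ of an even integer. Every $z^{[2]}_j$ is therefore within $(7U+1)\varepsilon<1$ of an odd integer, and cannot vanish there.

On each of the three remaining intervals $z^{[2]}_j$ is affine. So each second-layer neuron adds at most three breakpoints, and $h$ consists of at most $4U+1$ consecutive affine pieces. Their slopes and intercepts belong to $B^{-3}\mathbb Z$ and have magnitude $O(1)$, so there are $O(V^6)$ possibilities for each piece. A continuous piecewise affine function is determined by its sequence of maximal pieces. Hence $|\mathcal H_{1-U-U}|=O(V^{24U+6})$.

Every member of $\mathcal H_{n-1-U-U}$ is a member of $\mathcal H_{1-U-U}$ composed with one of at most $V^{n+1}$ neurons. This gives the second bound. ∎
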